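\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\pmb A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Between Random and Equidistant Sampling: Exact Risk, Phase Transitions and Smallest Singular Values for Trigonometric Polynomial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At the interpolation threshold $m=N$, trigonometric regression has infinite expected risk for independent uniform nodes and optimal risk for equidistant nodes. We determine how one behavior turns into the other along the circular $\beta$-ensembles, which join these two schemes. We obtain the expected risk at the threshold in closed form for every $N$ and $\beta$. Relative to the equidistant value, it is infinite for $\beta\le1$, has order $N^{4/\beta-1}$ for $1<\beta<4$, and tends to $(\beta-2)/(\beta-4)$ for $\beta>4$. We also find the exponent of the smallest singular value for every $\beta>0$. For $\beta>2$ this singular value has order $N^{1/2-2/\beta}$, and the smallest singular values have a joint limit law, given by a compact Cauchy transform between two multiplicative chaos measures. For $\beta\le2$ the exponent changes to $3/2-2\sqrt{2/\beta}$. Finally, for arbitrary nodes, we show that bounded relative risk at the threshold forces the fluctuations of node counts to be at most logarithmic.
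\end{abstract}

\noindent\textbf{Keywords:} Trigonometric Polynomials, Expected Reconstruction Risk, Phase Transition, Circular $\beta$-Ensemble, Smallest Singular Value

\section{Introduction}
The accuracy with which a trigonometric polynomial can be recovered from noisy samples depends on where the samples are taken. The dependence is strongest when there are as many samples as unknowns. Xu and Shen \cite{XS} showed that independent uniform nodes then give infinite expected risk, while a uniform grid and its very small perturbations give a risk of optimal order. This paper studies how much regularity is needed to pass from the first behavior to the second, and what happens to the spectrum on the way.

\subsection{Sampling Models}
Let $t_1,\dots,t_m\in[0,1)$ be distinct and put $z_l=e^{2\pi\mathrm it_l}$. We observe
\[
\pmb y=\A\pmb x+\pmb e,\qquad A_{l,k}=z_l^k,\quad 1\le l\le m,\quad 0\le k<N .
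\]
Any other set of $N$ consecutive frequencies gives the same singular values. As in \cite{XS}, the signal and the centered noise are independent of each other and of the nodes, with $\E[\pmb x\pmb x^*]=\pmb I$ and $\E[\pmb e\pmb e^*]=\frac{\epsilon^2}m\pmb I$. Put $r=\min\{m,N\}$. By \cite[Theorem 1]{XS}, the estimator $\hat{\pmb x}=\A^\dagger\pmb y$ satisfies
\begin{equation}\label{risk}
\E\|\hat{\pmb x}-\pmb x\|^2=\frac{\epsilon^2}m\,\E V_{m,N}+N-r,\qquad V_{m,N}=\sum_{i=1}^r\frac1{\sigma_i^2(\A)} .
\end{equation}
For $m\ge N$ one has $V_{m,N}\ge N/m$, with equality for equidistant nodes.

Unless stated otherwise, the nodes follow the \emph{circular $\beta$-ensemble}. Their joint density is proportional to
\begin{equation}\label{cbe}
\prod_{j<l}|z_j-z_l|^\beta,\qquad\beta>0 .
\end{equation}
The limit $\beta\to0$ is independent uniform sampling, and the limit $\beta\to\infty$ is a randomly rotated grid. For $\beta=2$ and $m=N$ the model is volume sampling.

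\subsection{Problem Set-up}
For fixed nodes, $V_{m,N}$ is largest at $N=m$. We call $V_{m,m}$ the height of the interpolation peak. We ask when its mean is finite, when that mean stays bounded as $m\to\infty$, and how these properties relate to the smallest singular values.

Perturbing a grid does not answer these questions. Under \eqref{cbe}, the number of nodes in a fixed arc has variance of order $\log m$ \cite{Ki}. Thus the nodes do not stay within a bounded number of spacings of a grid, however large $\beta$ is.

\subsection{Contribution}
We prove the following phase diagram at $m=N\ge2$.
\begin{center}
\begin{tabular}{lll}
\toprule
Repulsion & $\E V_{m,m}$ & $\sigma_m(\A)$, in probability\\
\midrule
$0<\beta\le1$ & $\infty$ & $m^{3/2-2\sqrt{2/\beta}+o(1)}$\\
$1<\beta\le2$ & $\asymp m^{4/\beta-1}$ & $m^{3/2-2\sqrt{2/\beta}+o(1)}$\\
$2<\beta<4$ & $\asymp m^{4/\beta-1}$ & $\asymp m^{1/2-2/\beta}$\\
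$\beta=4$ & $\sim\frac12\log m$ & $\asymp1$\\
$\beta>4$ & $\to(\beta-2)/(\beta-4)$ & $\asymp m^{1/2-2/\beta}$\\
\bottomrule
\end{tabular}
\end{center}
The middle column comes from an exact formula (Theorem \ref{exact}). For $\beta>2$ we determine the risk up to constants for all $m\ge N$ (Theorem \ref{over}), and the joint limit law of the smallest singular values when $m-N$ is fixed (Theorem \ref{edge}). Theorem \ref{frozen} treats $\beta\le2$.

Near-collisions of two nodes, the mechanism identified in \cite{XS}, account for the transition at $\beta=1$. The transitions at $2$ and $4$ come from collective fluctuations of the nodes. For $\beta>4$ the expected risk is within a constant of optimal, although the condition number is at least of order $m^{2/\beta}$.

\subsection{Related Work}
For independent nodes and $m=N$, Tucci and Whiting \cite{TW} showed that $\sigma_m\le me^{-c\sqrt m}$ with high probability and that the inverse moments are infinite. Uniformly well-conditioned families are described by a Muckenhoupt condition and by Kadec-type theorems \cite{CZ,MS,YT}. Recent deterministic estimates appear in \cite{SU,CLZ}. For random subsets of a grid with random frequencies, the risk has a simple pole at the threshold \cite{BHX,XSZ}. The case $\beta=2$ of Theorem \ref{exact} is the known inverse moment formula for volume sampling \cite{AB,DWH}. We are not aware of earlier results on the risk for other $\beta$, or of the exponents and limit laws above.

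Our starting point is the model of Killip and Nenciu \cite{KN}. It has been used to study the maximum of the node polynomial \cite{CMN}, its chaos limits \cite{CN,LN} and its correlations \cite{CMNN}. Lemmas \ref{corr} and \ref{lp}, Proposition \ref{chaos}, and the convergence of the normalized squared node polynomial are versions of results from that literature. We prove them in the form we need. The change of exponent at $\beta=2$ is an instance of the freezing phenomenon for logarithmically correlated fields \cite{FB}. Theorem \ref{edge} is similar in spirit to the operator limit of Ram\'irez and Rider \cite{RR} for Laguerre ensembles, but the operator is different.

\subsection{Notation and Organization}
Throughout, $a=2/\beta$. The unit circle $\T$ has total length one, and $\int f$ denotes the average of $f$ over $\T$. For a polynomial, $\|Q\|^2=\int|Q|^2$ is the squared norm of its coefficient vector. We write
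\[
P_m(z)=\prod_{j=1}^m(z-z_j),\qquad \ell_j(z)=\frac{P_m(z)}{P_m'(z_j)(z-z_j)},
\]
so that $V_{m,m}=\sum_j\|\ell_j\|^2$. The singular values of a compact operator are $s_1\ge s_2\ge\cdots$, and $\|\cdot\|_F$ is the Hilbert--Schmidt norm. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. The symbol $O_\PP$ denotes a bound in probability. Constants may depend on $\beta$ and on fixed exponents.

Section \ref{main} states the results, Section \ref{examples} compares the exact formula with direct computations, and Section \ref{concl} concludes. The theorems are proved in Appendix \ref{appA}, and the lemmas and propositions in Appendix \ref{appB}.

\section{Analysis of the Risk and the Spectrum}\label{main}
We begin with a constraint on all sampling schemes. For $1\le h\le m$, let $\Sigma^2(h)$ be the variance of the number of nodes in a uniformly rotated arc of length $h/m$.

\begin{proposition}\label{det}
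For any $m\ge2$ distinct nodes and any $N$, we have $V_{m,N}\le V_{m,m}$. Moreover,
\[
\Sigma^2(h)\le C\log^2(2hV_{m,m})
\]
with an absolute constant $C$.
\end{proposition}

A scheme with a bounded peak must therefore have at most logarithmic fluctuations. The ensembles \eqref{cbe} have such fluctuations, with a strength set by $\beta$.

\subsection{The expected risk}
\begin{theorem}\label{exact}
For $\beta>1$, $\beta\ne4$ and every $m\ge1$,
\begin{equation}\label{formula}
\E V_{m,m}=\frac{\beta-2}{\beta-4}-\frac2{\beta-4}\prod_{j=1}^{m-1}\frac{j\beta+2}{(j+1)\beta-2}.
\end{equation}
For $\beta=4$ we have $\E V_{m,m}=\sum_{j=0}^{m-1}\frac1{2j+1}$. For $\beta\le1$ and $2\le m\le N$ we have $\E V_{m,N}=\infty$.
\end{theorem}

The product in \eqref{formula} is asymptotic to $\frac{\Gamma(2-a)}{\Gamma(1+a)}m^{4/\beta-1}$, which gives the middle column of the table. By \eqref{risk} and Proposition \ref{det}, for $\beta>4$ and all $m,N$,
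\[
\E\|\hat{\pmb x}-\pmb x\|^2\le\frac{\beta-2}{\beta-4}\cdot\frac{\epsilon^2}m+N-r .
\]
The next theorem shows how the peak decays under oversampling.

\begin{theorem}\label{over}
Let $m\ge N$ and $(m-N+1)\beta>2$. Then
\[
\E V_{m,N}\le U_{m,N}:=\frac1m\sum_{k=m-N+1}^m\ \prod_{j=k}^{m-1}\frac{j\beta+2}{j\beta-2}.
\]
If $\beta>2$, then also $\E V_{m,N}\ge c_\beta U_{m,N}$ with $c_\beta>0$. In particular, for $N\le m\le2N$,
\[
\E V_{m,N}\asymp
\begin{cases}
\big(\frac m{m-N+1}\big)^{4/\beta-1},&2<\beta<4,\\[2pt]
\log\frac{2m}{m-N+1},&\beta=4,\\[2pt]
1,&\beta>4.
\end{cases}
\]
\end{theorem}

If $m\to\infty$ and $N/m\to x<1$, then $U_{m,N}\to\int_0^x(1-u)^{-4/\beta}\,du$. So any positive repulsion and any fixed oversampling ratio give a risk of optimal order.

\subsection{The smallest singular values}
Let $\alpha_0,\alpha_1,\dots$ be independent, rotation invariant complex random variables with
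\[
|\alpha_0|=1,\qquad \PP[|\alpha_k|^2>u]=(1-u)^{k/a}\quad(k\ge1,\ 0\le u\le1).
\]
Let $\F_k$ be generated by $\alpha_0,\dots,\alpha_k$. Define polynomials by $(X_0,Y_0)=(z,-\bar\alpha_0)$ and
\begin{equation}\label{rec}
(X_k,Y_k)=(X_{k-1},Y_{k-1})\,S_k,\qquad S_k=\begin{pmatrix}z&-\bar\alpha_k\\-\alpha_kz&1\end{pmatrix}.
\end{equation}
Let $\lambda_k^\pm$ be the measures on $\T$ with densities $|Y_k|^{\pm2}/\E|Y_k|^{\pm2}$.

\begin{proposition}\label{chaos}
Let $\beta>2$. Almost surely, $\lambda_k^\pm$ converge weakly to nonzero measures $\lambda^\pm$ without atoms. Moreover, $\lambda_k^\pm=\E[\lambda^\pm\mid\F_k]$.
\end{proposition}

These are multiplicative chaos measures with opposite signs. Their relation to Gaussian chaos is studied in \cite{CN,LN} and is not needed here. Let $H_L:L^2(\lambda^-)\to L^2(\lambda^+)$ be the integral operator with kernel
\begin{equation}\label{kernel}
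F_L(z,\zeta)=\sum_{l=1}^L\Big(1-\frac lL\Big)\frac{\zeta^{l-1}}{z^l}=\frac{1-\chi_L(\zeta/z)}{z-\zeta},\qquad \chi_L(u)=\frac1L\sum_{l=0}^{L-1}u^l .
\end{equation}

\begin{theorem}\label{edge}
Let $\beta>2$ and $\Lambda=2\Gamma(1+a)\Gamma(2-a)/\Gamma(1+2a)$.

{\rm(i)} As $L\to\infty$, $H_L$ converges in operator norm, in probability, to an operator $H$. Almost surely $H$ is compact and has infinite rank.

{\rm(ii)} Fix $d\in\mathbb Z$. For $d\ge0$, let $H^{(d)}$ be the restriction of $H$ to the functions $g$ with $\int g\zeta^l\,d\lambda^-=0$ for $0\le l<d$. For $d<0$, let $H^{(d)}$ be $H$ followed by the orthogonal projection onto the complement of the polynomials of degree less than $|d|$. If $N=m-d$ and $m\to\infty$, then
\[
\frac{m^{1-4/\beta}}{\sigma_{r+1-i}^2(\A)}\longrightarrow\Lambda\,s_i^2(H^{(d)})\in(0,\infty)
\]
in distribution, jointly for any finite set of indices $i\ge1$.

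{\rm(iii)} If also $\beta<4$, then $m^{1-4/\beta}V_{m,N}\to\Lambda\|H^{(d)}\|_F^2<\infty$ in distribution.
\end{theorem}

For $2<\beta<4$, a bounded number of singular values therefore carries almost all of the peak. For $\beta>4$ their contribution tends to zero. Below $\beta=2$ a different exponent appears.

\begin{theorem}\label{frozen}
Let $0<\beta\le2$ and $m=N\to\infty$. In probability,
\[
\frac{\log V_{m,m}}{\log m}\to4\sqrt{2/\beta}-3,\qquad \frac{\log\sigma_m(\A)}{\log m}\to\frac32-2\sqrt{2/\beta}.
\]
\end{theorem}

For $1<\beta<2$, the mean of $V_{m,m}$ is thus finite but exceeds its typical value by the factor $m^{2(\sqrt a-1)^2+o(1)}$.

\section{Examples}\label{examples}
Three cases of Theorem \ref{exact} can be computed without our method.

For $m=2$ we have $V_{2,2}=\sin^{-2}(\pi(t_1-t_2))$. Its mean is $\beta/(\beta-1)$, in agreement with \eqref{formula}.

For $\beta=2$, note that $V_{m,m}|\det\A|^2$ is the sum of the $m^2$ squared moduli of the cofactors. Integrating gives $\E V_{m,m}=m^2(m-1)!/m!=m$.

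For $\beta=4$ and $m=3$, the cofactor sum is $\sum_{j<l}|z_j-z_l|^2(2+|z_j+z_l|^2)$. Its mean under $\beta=2$ is $23$. The normalizing constants of \eqref{cbe} for $\beta=2$ and $4$ are $6$ and $90$. Hence $\E V_{3,3}=\frac{23}{15}=1+\frac13+\frac15$.

\section{Conclusions}\label{concl}
Along the circular $\beta$-ensembles, the expected risk at the threshold becomes finite above $\beta=1$. Its exponent agrees with the typical one from $\beta=2$ on, and the peak is bounded exactly when $\beta>4$.

Some questions remain open. For $\beta\le2$ we have no limit law for the smallest singular value and no lower bound matching Theorem \ref{over}. For $m<N$ and $1<\beta\le4$, we have not determined how the variance term decays as $N-m$ grows.

\appendix
\section{Proof of Main Theorems}\label{appA}
\subsection{Preliminaries}
\paragraph{Auxiliary weights.}
Let $g_1,\dots,g_m$ be independent Gamma variables of shape $\beta/2$ and scale one, independent of the nodes. Put $w_j=g_j/\sum_lg_l$. For $\beta>2$,
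\[
\kappa_m:=\E w_j^{-1}=\frac{m-a}{1-a}.
\]
Killip and Nenciu \cite{KN} proved that the Verblunsky coefficients of $\sum_jw_j\delta_{z_j}$ have the law of $(\alpha_{m-1},\dots,\alpha_0)$. We take them to be these variables, which couples all values of $m$.

Let $\varphi_0,\dots,\varphi_{m-1}$ be the orthonormal polynomials of this measure, and $\varphi_k^*$ their reversals. The Szeg\H o recursion reads
\begin{equation}\label{szego}
\binom{\varphi_{m-k}}{\varphi_{m-k}^*}=\prod_{j=k}^{m-1}(1-|\alpha_j|^2)^{-1/2}\;S_k\cdots S_{m-1}\binom11,\qquad P_m=X_{m-1}+Y_{m-1}.
\end{equation}
On $\T$ we have $|\varphi_k|=|\varphi_k^*|$. By independence and rotation invariance, for $k>a$,
\begin{equation}\label{norms}
\E\|\varphi_{m-k}\|^2=\prod_{j=k}^{m-1}\E\frac{1+|\alpha_j|^2}{1-|\alpha_j|^2}=\prod_{j=k}^{m-1}\frac{j+a}{j-a}\asymp\Big(\frac mk\Big)^{2a}.
\end{equation}
For $N\le m$ and $\pmb W=\operatorname{diag}(w_j)$, orthonormality gives
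\begin{equation}\label{trace}
\tr(\A^*\pmb W\A)^{-1}=\sum_{i<N}\|\varphi_i\|^2 .
\end{equation}

\paragraph{Classical facts.}
We use three results from \cite[Chapters 1--3]{Si}. The first is the Bernstein--Szeg\H o theorem: orthonormal polynomials $p_0,\dots,p_k$ on $\T$ are also orthonormal for the density $|p_k|^{-2}$.

By \eqref{rec}, the $X_k/z$ are the monic orthogonal polynomials with coefficients $-\alpha_0\bar\alpha_1,-\alpha_0\bar\alpha_2,\dots$, and the $-\alpha_0Y_k$ are their reversals. So $Y_k$ has no zero in the closed disc, and $b_k=X_k/Y_k$ is a Blaschke product. They satisfy
\begin{equation}\label{schur}
Y_k=Y_{k-1}(1-\bar\alpha_kb_{k-1}),\qquad b_k=z\,\frac{b_{k-1}-\alpha_k}{1-\bar\alpha_kb_{k-1}} .
\end{equation}
The second result is Geronimus' theorem, that Verblunsky coefficients equal Schur parameters. With \eqref{schur} it gives
\[
\sum_jw_j\frac{z_j+z}{z_j-z}=\frac{1-b_{m-1}(z)}{1+b_{m-1}(z)}.
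\]
Hence $w_j=1/|b_{m-1}'(z_j)|$ and $|P_m'(z_j)|=|Y_{m-1}(z_j)|/w_j$.

The third result is Szeg\H o quadrature. For the density $|Y_{m-1}|^{-2}$ it has nodes $z_j$ and weights $(|b_{m-1}'||Y_{m-1}|^2)^{-1}(z_j)$, and it is exact in degree less than $m$. Thus
\begin{equation}\label{quad}
\sum_j\frac{z_j^l}{w_j|P_m'(z_j)|^2}=\int z^l|Y_{m-1}|^{-2}\qquad(|l|<m).
\end{equation}

\paragraph{Moments.}
We have $\E|\alpha_k|^2=a/(k+a)$ and $\E|\alpha_k|^q=O(k^{-q/2})$. For unimodular $u_i$, fixed real $s_i$ and large $k$,
\begin{equation}\label{step}
\E\prod_i|1-\bar\alpha_ku_i|^{2s_i}=1+\frac ak\Big|\sum_is_iu_i\Big|^2+O(k^{-2}).
\end{equation}
To see this, expand in $\alpha_k$ on $\{|\alpha_k|\le1/2\}$ and average over its argument. The complementary event contributes an exponentially small amount. Consequently, for $z\in\T$,
\begin{equation}\label{one}
\E|Y_n(z)|^{2s}=\prod_{k=1}^n\E|1-\alpha_k|^{2s}\asymp n^{as^2}\qquad(2s>-1-1/a).
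\end{equation}
The condition on $s$ makes every factor finite.

Multiplying all $\alpha_k$ by $\omega\in\T$ preserves their law and $|Y_k|$, and multiplies $b_k$ by $\omega$. We call this \emph{phase invariance}. Since $P_m=Y_{m-1}(1+b_{m-1})$, it gives $\E|P_m(1)|^{2s}\asymp m^{as^2}$ for $s>-1/2$.

By \eqref{cbe}, given $z_1=1$, the other nodes form an ensemble of size $m-1$ reweighted by $|P_{m-1}(1)|^\beta$. Therefore
\begin{equation}\label{palm}
\begin{aligned}
\E\sum_j|P_m'(z_j)|^{-2s}&=m\,\frac{\E|P_{m-1}(1)|^{\beta-2s}}{\E|P_{m-1}(1)|^\beta},\\
\E\sum_j\int|\ell_j|^{2s}&=m\,\frac{\E\big[|P_{m-1}(1)|^{\beta-2s}\int|P_{m-1}|^{2s}\big]}{\E|P_{m-1}(1)|^\beta}.
\end{aligned}
\end{equation}

A solution \emph{started at time $K$} obeys \eqref{rec} for $k>K$ and has deterministic continuous initial values with $|X_K|=|Y_K|=1$ on $\T$. Given $\F_K$, the original solution divided by $|Y_K|$ is of this kind. In the next two lemmas $n\ge K\ge K_0$, where $K_0$ and $C$ depend only on $\beta$ and the exponents.

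\begin{lemma}\label{corr}
For a solution started at time $K$, distinct $\zeta_1,\dots,\zeta_p\in\T$ and real $s_1,\dots,s_p$,
\[
\E\prod_i|Y_n(\zeta_i)|^{2s_i}\le C\Big(\frac nK\Big)^{a\sum_is_i^2}\prod_{i<j}\min\{1,K|\zeta_i-\zeta_j|\}^{-2a|s_is_j|}.
\]
\end{lemma}

\begin{lemma}\label{lp}
Let $1<p<1/a$, where $p<2$ or $p$ is an integer. For a solution started at time $K$, put $f_n=|Y_n|^{\pm2}/\E|Y_n|^{\pm2}$. If $g\ge0$ is supported on an arc of length $1/K$, then
\[
\E\Big(\int gf_n\Big)^p\le CK^{1-p}\int g^p .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{exact}}
First let $\beta>2$ and write $E_m=\E V_{m,m}$. For $N=m$, the left side of \eqref{trace} is $\sum_j\|\ell_j\|^2/w_j$. The weights are independent of the nodes, so \eqref{norms} gives
\[
\kappa_mE_m=\sum_{k=1}^m\prod_{j=k}^{m-1}\frac{j+a}{j-a}.
\]
Equivalently, $E_1=1$ and
\[
E_{m+1}=\frac{1-a}{m+1-a}+\frac{m+a}{m+1-a}E_m .
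\]
For $a\ne1/2$ the constant $(1-a)/(1-2a)$ solves this recursion, and \eqref{formula} follows. For $a=1/2$ the recursion is $E_{m+1}=E_m+1/(2m+1)$.

To extend the range of $\beta$, put
\[
J(\beta)=\int_{\T^m}V_{m,m}|\det\A|^\beta,\qquad Z(\beta)=\int_{\T^m}|\det\A|^\beta .
\]
Since $|\det\A|$ is bounded, $J$ is the Laplace transform of a positive measure on a half-line. For $\beta>2$ it equals $Z$ times the right side of \eqref{formula}. That product is holomorphic on $\re\beta>1$, the singularity at $4$ being removable. By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence. So the abscissa is at most $1$, and the identity holds for all $\beta>1$.

Finally let $2\le m\le N$. Subtracting the first two rows of $\A$ shows that $\sigma_m\le C_N|z_1-z_2|$. When all other pairs are separated, the density \eqref{cbe} is comparable to $|z_1-z_2|^\beta$. Thus $\E\sigma_m^{-2}=\infty$ for $\beta\le1$. This is the collision argument of \cite{XS}. \qed

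\subsection{Proof of Theorem \ref{over}}
For positive weights $v$, let $\Psi(v)=\tr(\A^*\operatorname{diag}(v)\A)^{-1}$. This function is convex, decreasing and homogeneous of degree $-1$. By \eqref{norms} and \eqref{trace}, $\E\Psi(w)=mU_{m,N}$. Since $\E w_j=1/m$, Jensen's inequality gives the upper bound.

For the lower bound, let $\beta>2$ and fix the nodes. The Sherman--Morrison formula and Euler's identity give
\[
-\partial_j\Psi(v)=\frac{c_j}{(u_j+v_j)^2},\qquad \Psi(v)=\sum_j\frac{c_jv_j}{(u_j+v_j)^2},
\]
where $c_j,u_j\ge0$ depend only on the coordinates other than $v_j$. Take $v_j=g_j+\xi_j$, where the $\xi_j$ are independent Bernoulli variables of mean $t$. Put
\[
\psi(t)=\E\Psi(v),\qquad T(t)=\sum_j\E\frac{c_j}{(u_j+1)^2}.
\]
The function $\psi$ is a polynomial with finite coefficients, because $\E g_j^{-1}<\infty$. By independence,
\[
-\psi'(t)=\sum_j\E\frac{c_j}{(u_j+g_j)(u_j+g_j+1)}\le T(t)\,\E\max\{1,g_1^{-1}\},
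\]
while $\psi(t)\ge T(t)\,\E\min\{v_1,v_1^{-1}\}$. Hence $-\psi'\le C\psi$ on $[0,1]$, and
\[
\E\Psi(g)=\psi(0)\le e^C\psi(1)\le e^CV_{m,N}.
\]
Now average over the nodes. Since $w$ is independent of $\sum_jg_j$, we have $\E\Psi(g)=mU_{m,N}/(m/a-1)\ge aU_{m,N}$. This proves the lower bound. The three orders of magnitude follow from \eqref{norms}. \qed

\subsection{Proof of Theorem \ref{edge}}
Here $a<1$. We prove convergence in probability in the coupling above.

\paragraph{Step 1: The inverse as a Cauchy transform.}
Put
\[
e_m^+=\E|Y_{m-1}|^2=\prod_{k=1}^{m-1}\frac{k+2a}{k+a},\qquad e_m^-=\E|Y_{m-1}|^{-2}=\prod_{k=1}^{m-1}\frac k{k-a}.
\]
Then $e_m^\pm\asymp m^a$ and $2e_m^+e_m^-/\kappa_m\sim\Lambda m^{2a-1}$. Let $\mu_m^+$ have density $|P_m|^2/(2e_m^+)$, and set
\[
\mu_m^-=\frac{\kappa_m}{e_m^-}\sum_j\frac{\delta_{z_j}}{|P_m'(z_j)|^2},\qquad \rho(z_j)=\kappa_mw_j,\qquad \nu_m=\mu_m^-/\rho .\]
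Let $T_m:L^2(\mu_m^-)\to L^2(\mu_m^+)$ and $B_m:L^2(\nu_m)\to L^2(\mu_m^+)$ both have kernel $1/(z-\zeta)$. Define $T_{m,L}$ and $B_{m,L}$ in the same way with the kernel $F_L$.

For $\deg Q<m$, put $g(z_j)=(e_m^-/\kappa_m)^{1/2}Q(z_j)\overline{P_m'(z_j)}$. Lagrange's formula gives
\[
\|g\|^2=\sum_j|Q(z_j)|^2,\qquad T_mg=\Big(\frac{\kappa_m}{e_m^-}\Big)^{1/2}\frac Q{P_m},\qquad \|T_mg\|^2=\frac{\kappa_m\|Q\|^2}{2e_m^+e_m^-}.
\]
Expanding at infinity shows that $\deg Q<m-d$ exactly when $\int g\zeta^l\,d\mu_m^-=0$ for $0\le l<d$. For $d<0$, the interpolants of degree less than $m-d$ are $Q+P_mQ_1$ with $\deg Q_1<|d|$. So for $N=m-d$,
\begin{equation}\label{dict}
\sigma_{r+1-i}^{-2}(\A)=\frac{2e_m^+e_m^-}{\kappa_m}\,s_i^2(T_m^{(d)}),
\end{equation}
where $T_m^{(d)}$ is defined like $H^{(d)}$.

Similarly, $(2e_m^+e_m^-)^{1/2}B_m$ represents the identity map from $L^2(\sum_jw_j\delta_{z_j})$ to $L^2(\T)$ on polynomials of degree less than $m$. Let $\Pi_K$ project $L^2(\nu_m)$ onto the span of $\bar\zeta^l$, $0\le l<K$. The range of $I-\Pi_K$ then corresponds to the span of $\varphi_{m-k}$, $k>K$. Finally, the unitary map $g\mapsto\rho^{1/2}g$ identifies $T_m$ with $B_m\rho^{1/2}$ and $T_{m,L}$ with $B_{m,L}\rho^{1/2}$.

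\paragraph{Step 2: Uniform approximation by finite rank.}
We claim that for some $c>0$ and all $m\ge K\ge K_0$,
\begin{equation}\label{tail}
\E\|B_m(I-\Pi_K)\|\le CK^{-c}.
\end{equation}
By summing over dyadic blocks, it suffices to treat the span of $\varphi_{m-k}$ for $K\le k\le K'=\min\{2K,m\}$.

Put $\varphi=\varphi_{m-K'}$. Decomposing $(\varphi,\varphi^*)$ along $(1,1)$ and $(1,-1)$ in \eqref{szego} gives
\[
\varphi_{m-k}=\tfrac12p_k^+(\varphi+\varphi^*)+\tfrac12p_k^-(\varphi-\varphi^*).
\]
Here $p_k^\pm$ is the orthonormal polynomial of degree $K'-k$ with coefficients $\pm\alpha_{K'-1},\pm\alpha_{K'-2},\dots$. Let $(c_k)$ be a unit vector and $Q^\pm=\sum_kc_kp_k^\pm$. By the Bernstein--Szeg\H o theorem, $\|Q^\pm\|\le\max_\T|p_K^\pm|$.

Partition $\T$ into $K$ equal arcs $I$. For $\deg Q\le K$, Bernstein's inequality gives
\[
\sum_I\max_I|Q|^2\le K\|Q\|^2+C\|Q\|\|Q'\|\le CK\|Q\|^2 .
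\]
It follows that, uniformly in $(c_k)$,
\begin{equation}\label{block}
\Big\|\sum_kc_k\varphi_{m-k}\Big\|^2\le C\Big(\max_{\pm}\max_\T|p_K^\pm|^2\Big)\Big(\max_IK\int_I|\varphi|^2\Big).
\end{equation}
The two factors involve different $\alpha_j$, so they are independent.

For the first factor, fix $q\ge2$. Each step of the recursion multiplies the $q$th moment of $|p_k^\pm(z)|$ by $1+O(1/K)$. Hence $\E|p_K^\pm(z)|^q\le C_q$ for large $K$. Nikolskii's inequality then gives $\E\max_\T|p_K^\pm|^q\le C_qK$.

For the second factor, choose $p>1/(2a)$ allowed in Lemma \ref{lp}. Any $p\in(1,1/a)$ will do if $1/a\le2$. Otherwise $(1/(2a),1/a)$ contains an integer. Writing $(1,0)=\frac12(1,1)+\frac12(1,-1)$ in \eqref{szego} gives
\[
|\varphi|\le\big(|Y_{m-1}^{(1)}|+|Y_{m-1}^{(2)}|\big)\prod_{j=K'}^{m-1}(1-|\alpha_j|^2)^{-1/2}
\]
for two solutions started at time $K'-1$. For every fixed $q'$ and large $K$,
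\[
\E\prod_{j=K'}^{m-1}(1-|\alpha_j|^2)^{-q'}=\prod_{j=K'}^{m-1}\frac j{j-q'a}\le C(m/K)^{q'a}.
\]
Fix $p'$ with $\max\{1,1/(2a)\}<p'<p$. Lemma \ref{lp} and H\"older's inequality give
\[
\E\Big(K\int_I|\varphi|^2\Big)^{p'}\le C(m/K)^{2ap'}.
\]
The right side of \eqref{block} therefore has mean at most $Cm^{2a}K^{-2a+1/p'+2/q}$. For large $q$ the power of $K$ is negative, which proves \eqref{tail}.

By \eqref{norms}, $\E\|B_m\Pi_{K_0}\|_F^2$ is bounded. Together with \eqref{tail}, this gives $\|B_m\|=O_\PP(1)$.

\paragraph{Step 3: Convergence of the discrete measures.}
By \eqref{quad}, $\nu_m$ and $\lambda_{m-1}^-$ have the same Fourier coefficients of order less than $m$. Hence $\nu_m\to\lambda^-$ almost surely.

Fix $1<p<\min\{2,1/a\}$. By \eqref{palm},
\[
\E\sum_j\mu_m^-(\{z_j\})^p\asymp m^{p(1-a)}\,m^{1-2p+ap^2}=m^{-(p-1)(1-ap)}.
\]
We can write $1/\rho(z_j)=\tau_m(1/a-1)/g_j$, where $\tau_m=\sum_lg_l/(m/a-1)=1+O_\PP(m^{-1/2})$. The variables $(1/a-1)/g_j$ are independent of each other and of the nodes. They have mean one and finite $p$th moment.

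Apply the von Bahr--Esseen inequality conditionally on the nodes. Every Fourier coefficient of $\nu_m/\tau_m-\mu_m^-$ is then $O(m^{-c'})$ in $L^p$, uniformly, for some $0<c'\le1/2$. In particular $\mu_m^-\to\lambda^-$ in probability. Also, uniformly over $\deg Q<K$,
\[
\Big|\int|Q|^2\,d(\mu_m^--\nu_m)\Big|\le O_\PP(Km^{-c'})\,\|Q\|^2 .
\]
For such $Q$ and $K\le m$, \eqref{quad} and the Bernstein--Szeg\H o theorem give
\[
\int|Q|^2\,d\nu_m=\frac{\lambda_{m-1}^-(\T)}{\lambda_{K-1}^-(\T)}\int|Q|^2\,d\lambda_{K-1}^-\ge\Xi K^{-3}\|Q\|^2 ,
\]
where the random variable $\Xi>0$ does not depend on $m$ or $K$. The inequality uses Proposition \ref{chaos} and $\max_\T|Y_{K-1}|^2\le Ke_K^+\lambda_{K-1}^+(\T)$.

Take $K_m=\lfloor m^{c'/5}\rfloor$. The last two displays give the first of the following statements, and the exponential tails of the $g_j$ give the second:
\begin{equation}\label{rho}
\|\Pi_{K_m}\rho^{1/2}\|\to1\ \text{ in probability},\qquad \max_j\rho(z_j)=O_\PP(\log m).
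\end{equation}

\paragraph{Step 4: Convergence of $\mu_m^+$.}
On $\T$ we have $|P_{n+1}|^2=2|Y_n|^2+2\re(X_n\bar Y_n)$. To prove $\mu_m^+\to\lambda^+$ in probability, it suffices to show that $n^{-a}\int z^lX_n\bar Y_n\to0$ for each integer $l$. By \eqref{rec},
\[
X_k\bar Y_k=z\big(X_{k-1}\bar Y_{k-1}-2\alpha_k|Y_{k-1}|^2+\alpha_k^2\bar X_{k-1}Y_{k-1}\big).
\]
So $M_k=n^{-a}\int z^{l+n-k}X_k\bar Y_k$ is a martingale.

Fix $0<\delta<1$ and put $k_0=\lfloor\delta n\rfloor$. For large $n$ we have $\E|M_{k_0}|\le C\delta^a$. The predictable quadratic variation between $k_0$ and $n$ is at most
\[
\frac{C_\delta}n\sum_{k=k_0}^{n-1}\Big|\int z^{l+n-k}\,d\lambda_k^+\Big|^2+\frac{C_\delta}n\sup_k\lambda_k^+(\T)^2 .
\]
The supremum is finite almost surely, and it bounds all the Fourier coefficients. Moreover, by Proposition \ref{chaos},
\[
\frac1n\sum_{k<n}\E\Big|\int z^{l+n-k}\,d\lambda_k^+\Big|\le\E\,\frac1n\sum_{j=1}^n\Big|\int z^{l+j}\,d\lambda^+\Big|\longrightarrow0 .
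\]
The limit follows from Wiener's lemma for measures without atoms and dominated convergence. So the quadratic variation tends to zero in probability, and hence so does $M_n-M_{k_0}$. Now let $\delta\to0$.

\paragraph{Step 5: Removing the diagonal of the kernel.}
By \eqref{kernel}, $B_m-B_{m,L}=\frac1L\sum_{l<L}z^{-l}B_m\zeta^l$, where $z$ and $\zeta$ act by multiplication. The Cauchy--Schwarz inequality gives
\[
\|B_m-B_{m,L}\|\le\|B_m(I-\Pi_K)\|+\|B_m\|\,\Big\|\frac1L\sum_{l<L}\zeta^{-l}\Pi_K\zeta^l\Big\|^{1/2}.
\]
Fix $K$. The kernel of $\Pi_K$ is a trigonometric polynomial whose coefficients converge as $m\to\infty$, because $\lambda^-$ has infinite support. The averaged operator has this kernel multiplied by $\chi_L(\zeta'/\zeta)$. Since $\lambda^-$ has no atoms, its Hilbert--Schmidt norm tends to zero when $m\to\infty$ and then $L\to\infty$. By \eqref{tail}, $\|B_m-B_{m,L}\|\to0$ in probability in the same order of limits.

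For $L\le K_m$ we have $B_{m,L}(I-\Pi_{K_m})=0$. Hence
\[
\|T_m-T_{m,L}\|\le\|B_m-B_{m,L}\|\,\|\Pi_{K_m}\rho^{1/2}\|+\|B_m(I-\Pi_{K_m})\|\max\rho^{1/2}.
\]
With \eqref{tail} and \eqref{rho}, we obtain for every $\delta>0$
\begin{equation}\label{near}
\lim_{L\to\infty}\limsup_{m\to\infty}\PP\big[\|T_m-T_{m,L}\|>\delta\big]=0 .
\end{equation}

\paragraph{Step 6: Passage to the limit.}
Consider an operator whose kernel is a trigonometric polynomial of bounded degree. Its singular values depend continuously on the coefficients of the kernel and on finitely many Fourier coefficients of the two measures. By Steps 3 and 4, in probability,
\[
\|T_{m,L}-T_{m,L'}\|\to\|H_L-H_{L'}\|,\qquad s_i(T_{m,L}^{(d)})\to s_i(H_L^{(d)}).
\]
By \eqref{near}, the sequence $H_L$ is Cauchy in probability, so it has a compact limit $H$. Singular values are Lipschitz in the operator norm, so $s_i(T_m^{(d)})\to s_i(H^{(d)})$.

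Since $\lambda^\pm$ are nonzero and have no atoms, there are disjoint closed arcs $I^\pm$ with $\lambda^\pm(I^\pm)>0$. Between these arcs $H$ has kernel $1/(z-\zeta)$. Cauchy determinants do not vanish and both supports are infinite, so this part of $H$ has infinite rank. Hence $H$ and $H^{(d)}$ have infinite rank. Together with \eqref{dict}, this proves (i) and (ii).

If $a>1/2$, then \eqref{norms} gives $\E\|B_m(I-\Pi_K)\|_F^2\le CK^{1-2a}$. For $K\le K_m$,
\[
\Big(\sum_{i>K}s_i^2(T_m^{(d)})\Big)^{1/2}\le\|B_m(I-\Pi_K)\|_F\|\Pi_{K_m}\rho^{1/2}\|+\|B_m(I-\Pi_{K_m})\|_F\max\rho^{1/2}.
\]
By \eqref{rho}, these tails are small in probability for large $K$ and $m$. This proves (iii). \qed

\subsection{Proof of Theorem \ref{frozen}}
Since $\sigma_m^{-2}\le V_{m,m}$, it suffices to bound $V_{m,m}$ from above and $\sigma_m^{-1}$ from below. Put $s=\sqrt{\beta/2}\le1$, so that $as^2=1$.

\paragraph{Step 1: A local ratio estimate.}
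We claim that if $z\in\T$ and $K|1-z|$ is bounded by a constant, then
\begin{equation}\label{local}
\E\,|Y_K(1)|^{\beta-2s}|Y_K(z)|^{2s}\le CK^{\beta/2}.
\end{equation}
The variables $\gamma_k=\bar\alpha_kb_{k-1}(1)$ are independent, and $\gamma_k$ has the law of $\alpha_k$. They remain independent after we reweight the probability by $|Y_K(1)|^\beta=\prod_{k=1}^K|1-\gamma_k|^\beta$. In this step, $\E'$ and all $L^t$ norms refer to the reweighted law.

Put $u_k=Y_k(z)/Y_k(1)$ and $D_k=X_k(z)/X_k(1)-u_k$. Then $u_0=1$, $D_0=z-1$ and $|D_k|\le2|u_k|$. The recursion \eqref{rec} becomes
\[
u_k=u_{k-1}-\theta_kD_{k-1},\qquad D_k=z\eta_kD_{k-1}+(z-1)u_k,
\]
where $\theta_k=\gamma_k/(1-\gamma_k)$ and $\eta_k=(1-|\gamma_k|^2)/|1-\gamma_k|^2$.

Let $t=\max\{1,2s\}$, so that $1\le t\le2$ and $t<1+\beta$. Both $|\theta_k|$ and $\eta_k$ are at most $2/|1-\gamma_k|$, so they lie in $L^t$. Expanding as in \eqref{step} gives
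\[
\E'\eta_k^t=1-\frac{at(1+\beta-t)}k+O(k^{-2}),\qquad |\E'\theta_k|+\E'\min\{|\theta_k|^2,|\theta_k|^t\}\le\frac Ck .
\]
The first estimate and Minkowski's inequality yield $\|D_k\|_t\le C|1-z|\sum_{j\le k}\|u_j\|_t$. Combining the second with $|1+v|^t\le1+t\re v+C\min\{|v|^2,|v|^t\}$ yields
\[
\E'|u_k|^t\le\E'|u_{k-1}|^t+\frac Ck\,\E'\big[|u_{k-1}|^{t-1}|D_{k-1}|\big].
\]
By H\"older's inequality, $\max_{j\le k}\E'|u_j|^t$ grows by a factor of at most $1+C|1-z|$ in each step. It is therefore bounded at time $K$. Since $2s\le t$, \eqref{local} follows from \eqref{one}.

\paragraph{Step 2: The upper bound.}
Let $n=m-2$ be large and $z\in\T\setminus\{1\}$. Put $K=\min\{n,\max\{K_0,\lceil1/|1-z|\rceil\}\}$. If $K<n$, apply Lemma \ref{corr} conditionally on $\F_K$, with exponents $\beta/2-s$ and $s$. Together with \eqref{local}, this gives in all cases
\[
\E\,|Y_n(1)|^{\beta-2s}|Y_n(z)|^{2s}\le C(n/K)^{\beta/2+2-2s}K^{\beta/2}\le Cn^{\beta/2+2-2s}.
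\]
We have $\beta-2s\ge-1/2$ and $|P_{m-1}|\le2|Y_n|$. By phase invariance, the same bound holds with $P_{m-1}$ in place of $Y_n$. Then \eqref{palm} gives $\E\sum_j\int|\ell_j|^{2s}\le Cm^{3-2s}$.

Nikolskii's inequality gives $\|\ell_j\|^{2s}\le Cm^{1-s}\int|\ell_j|^{2s}$. Since $s\le1$,
\[
\E V_{m,m}^s\le\E\sum_j\|\ell_j\|^{2s}\le Cm^{4-3s}.
\]
Thus $V_{m,m}=O_\PP(m^{4\sqrt a-3})$.

\paragraph{Step 3: Gaussian approximation inside the disc.}
For $|z|<1$, define
\[
G_n=\sum_{k=1}^n\log(1-\bar\alpha_kb_{k-1}),\qquad L_m=\log\frac{P_m}{P_m(0)}=G_{m-1}+\log(1+b_{m-1}).
\]
The sequence $G_n(z)$ is a martingale. For fixed $q\ge2$, its $k$th increment has $L^q$ norm at most $Ck^{-1/2}\|b_{k-1}(z)\|_q$. By \eqref{schur},
\[
b_k=z(1-\E|\alpha_k|^2)b_{k-1}+\xi_k,
\]
where the $\xi_k$ are martingale differences with $|\xi_k|\le4|\alpha_k|+\E|\alpha_k|^2$. Fix a small $\delta>0$. For $|z|=R\ge1/2$, Burkholder's inequality gives
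\[
\|b_k(z)\|_q^2\le CR^{2k}+C\sum_{j=1}^k\frac{R^{2(k-j)}}j\le\frac C{k(1-R)}
\]
whenever $k(1-R)\ge k^\delta/2$. Hence $G_n$ and $L_m$ converge locally uniformly, in probability, to the same holomorphic function $G$.

The $k$th Taylor coefficient of $L_m$ is $-k^{-1}\sum_j\bar z_j^k$. The power sums converge jointly to independent centered complex Gaussian variables with variances $ak$ \cite{JM}. So $\re G$ is a centered Gaussian field with covariance $-\frac a2\log|1-z\bar z'|$.

Now let $R=1-m^{\delta-1}$, and let $\mathcal N$ consist of $M=\lceil m^{1-\delta}\rceil$ equally spaced points on $|z|=R$. At each of these points, $b_{m-1}$ and $G-G_{m-1}$ are $O(m^{-\delta/2})$ in every $L^q$.

Burkholder's inequality and phase invariance also give $\|L_m(z)\|_q\le C\sqrt{\log m}$ throughout the disc. By Cauchy's estimate, $\|L_m'(z)\|_q\le Cm^{1-\delta}\sqrt{\log m}$ on $\mathcal N$. A union bound with large $q$ now shows that, with probability tending to one,
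\begin{equation}\label{grid}
\max_{\mathcal N}|L_m-G|\le1,\qquad \max_{\mathcal N}|P_m'/P_m|\le m .
\end{equation}

\paragraph{Step 4: The lower bound.}
A centered Gaussian vector indexed by $1,\dots,M$, with covariances $\log\frac M{1+|i-j|}+O(1)$, has maximum $(\sqrt2+o(1))\log M$ in probability \cite{DRZ}. Apply this to $\pm\sqrt{2/a}\,\re G$ on half of $\mathcal N$. With \eqref{grid}, we find $u,v\in\mathcal N$ such that, in probability,
\[
|P_m(v)/P_m(u)|\ge m^{2\sqrt a(1-\delta)-o(1)}.
\]
Consider the polynomial
\begin{equation}\label{test}
Q(z)=\frac{1-P_m(z)/P_m(u)}{z-u},\qquad \deg Q<m,\qquad Q(z_j)=\frac1{z_j-u}.
\end{equation}
By the Cauchy--Schwarz inequality, $\|Q\|\ge\sqrt{1-R^2}\,|Q(v)|$. By \eqref{grid},
\[
\sum_j|Q(z_j)|^2=\frac{m-2\re\big(uP_m'(u)/P_m(u)\big)}{1-R^2}\le\frac{3m}{1-R^2}.
\]
Therefore
\[
\sigma_m^{-1}\ge\frac{(1-R^2)|Q(v)|}{\sqrt{3m}}\ge m^{2\sqrt a(1-\delta)-3/2-o(1)}.
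\]
Letting $\delta\to0$ completes the proof. \qed

\section{Proof of Lemmas and Propositions}\label{appB}
\subsection{Proof of Lemma \ref{corr}}
Put $\omega_{ij}=\zeta_i\bar\zeta_j$, $d_{ij}=|1-\omega_{ij}|$ and $v_k^{ij}=b_k(\zeta_i)\overline{b_k(\zeta_j)}$. Call a pair $i<j$ \emph{active} at time $k$ if $kd_{ij}\ge C_0$. Define
\[
c_k=\frac{2a}k\sum_{\text{active}}s_is_j\re\frac{v_k^{ij}}{1-\omega_{ij}},\qquad Z_k=(1+c_k)\prod_i|Y_k(\zeta_i)|^{2s_i},
\]
with $C_0$ so large that $|c_k|\le1/2$.

Let $W=\prod_i|1-\bar\alpha_{k+1}b_k(\zeta_i)|^{2s_i}$. By \eqref{step}, and by the same expansion applied to \eqref{schur},
\begin{align*}
\E[W\mid\F_k]&=1+\frac ak\sum_is_i^2+\frac{2a}k\sum_{i<j}s_is_j\re v_k^{ij}+O(k^{-2}),\\
\E[Wv_{k+1}^{ij}\mid\F_k]&=\omega_{ij}v_k^{ij}+O(k^{-1}).
\end{align*}
Suppose that no pair becomes active at time $k+1$. Since $1+\omega/(1-\omega)=1/(1-\omega)$, the main terms of the active pairs in $\E[W(1+c_{k+1})\mid\F_k]$ add up to $c_k$. For the other pairs we use $|v_k^{ij}|=1$. This gives
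\[
\E[Z_{k+1}\mid\F_k]\le Z_k\Big(1+\frac ak\sum_is_i^2+\frac{2a}k\sum_{\text{inactive}}|s_is_j|+\frac C{k^2}+\sum_{\text{active}}\frac C{k^2d_{ij}}\Big).
\]
The last two terms have a bounded sum over $k$. At each of the at most $\binom p2$ remaining times, $\E[Z_{k+1}\mid\F_k]\le CZ_k$. Multiplying these bounds for $K\le k<n$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lp}}
Suppose first that $p$ is an integer. Expand the $p$th power, apply Lemma \ref{corr}, and use $\prod_ig(\zeta_i)\le p^{-1}\sum_ig(\zeta_i)^p$. After rescaling by $K$, it remains to integrate $\prod_{i<j}|x_i-x_j|^{-2a}$ over a bounded cube with $x_1=0$. This is finite, because Selberg's integral converges when $ap<1$.

Now let $1<p<2$. We follow the rooted measure argument of Kahane and Peyri\`ere \cite{KP}. For $\zeta$ in the arc, partition the arc into sets $I_k(\zeta)$, indexed by $k=K,2K,4K,\dots<n$ and by $k=n$. Choose them so that $|\zeta'-\zeta|\le C/k$ on $I_k(\zeta)$, and also $|\zeta'-\zeta|\ge1/k$ if $k<n$. Since $p-1<1$,
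\[
\Big(\int gf_n\Big)^p\le\sum_k\int g(\zeta)f_n(\zeta)\Big(\int_{I_k(\zeta)}gf_n\Big)^{p-1}.
\]
For $\zeta'\in I_k(\zeta)$, Lemma \ref{corr} gives $\E[f_n(\zeta)f_n(\zeta')\mid\F_k]\le Cf_k(\zeta)f_k(\zeta')$. Apply Jensen's inequality under the conditional probability with density $f_n(\zeta)/f_k(\zeta)$. The mean of the $k$th term is then at most
\[
C\,\E\int g(\zeta)f_k(\zeta)\Big(\int_{I_k(\zeta)}gf_k\Big)^{p-1}\le Ck^{1-p}\,\E\int(gf_k)^p\le Ck^{1-p}\Big(\frac kK\Big)^{ap(p-1)}\int g^p .
\]
Here we used the inequalities of H\"older and Young, and then \eqref{step}. Since $ap<1$, the sum over $k$ is at most $CK^{1-p}\int g^p$. \qed

\subsection{Proof of Proposition \ref{det}}
For $N\le m$, the inequality $V_{m,N}\le V_{m,m}$ follows from the interlacing of singular values. For $N\ge m$, it holds because $\A\A^*$ increases with $N$.

Let $R^2=1-1/m$. For $h\ge1/2$, let $u$ be uniform on $|z|=R$ and put $v=ue^{2\pi\mathrm ih/m}$. Evaluating \eqref{test} at $v$ by Lagrange's formula gives
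\[
\Big|1-\frac{P_m(v)}{P_m(u)}\Big|\le\frac{2\pi h}m\Big(\sum_j|\ell_j(v)|^2\Big)^{1/2}\Big(\sum_j|z_j-u|^{-2}\Big)^{1/2}.
\]
The first sum has mean at most $V_{m,m}$, and the second has mean $m^2$. The same bound holds with $u$ and $v$ exchanged. So $\Delta=\log|P_m(v)/P_m(u)|$ satisfies $\E\cosh\Delta\le1+2\pi h\sqrt{V_{m,m}}$.

Put $p_k=\sum_jz_j^k$. The function $\cosh\sqrt x$ is convex, so Parseval's identity and Jensen's inequality give
\begin{equation}\label{var}
2\sum_{k\ge1}R^{2k}\frac{|p_k|^2}{k^2}\sin^2\frac{\pi kh}m=\E\Delta^2\le\log^2\big(2+4\pi h\sqrt{V_{m,m}}\big).
\end{equation}
On the other hand,
\[
\Sigma^2(h)=\frac2{\pi^2}\sum_{k\ge1}\frac{|p_k|^2}{k^2}\sin^2\frac{\pi kh}m .
\]
For $k\le m$ we have $R^{2k}\ge1/4$, so \eqref{var} bounds these terms. For the others, positivity of the Fej\'er kernel shows that $\sum_{|k|<m}(1-|k|/m)|p_{k+l}|^2$ is largest at $l=0$. Hence
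\[
\sum_{k>m}\frac{|p_k|^2}{k^2}\le\frac C{m^2}\sum_{|k|<m}|p_k|^2\le C\log^2(2V_{m,m}),
\]
where the last step uses \eqref{var} with $h=1/2$ and $V_{m,m}\ge1$. \qed

\subsection{Proof of Proposition \ref{chaos}}
Fix a sign and drop it from the notation. The densities $f_k$ of $\lambda_k$ are positive martingales, so $\lambda_k$ converges weakly almost surely to a measure $\lambda$.

Take $p>1$ close to one, and let $I$ be an arc of length $1/K$ with $K\ge K_0$. Condition on $\F_K$, apply Lemma \ref{lp} with $g=f_K1_I$, and use \eqref{one}. This gives
\[
\sup_{n\ge K}\E\lambda_n(I)^p\le CK^{-1-(p-1)(1-ap)}.
\]
Hence the total masses are bounded in $L^p$, and $\lambda_k=\E[\lambda\mid\F_k]$. Cover $\T$ by $2K$ such open arcs and let $K\to\infty$. The largest atom of $\lambda$ then has $p$th moment zero.

Finally, given $\F_K$, the martingale $K\int_If_n/f_K$ has mean one and $p$th moment at most $C$. Its limit is therefore positive with conditional probability at least some $c>0$ that does not depend on $K$. Since $\min_\T f_K>0$, we obtain $\PP[\lambda\ne0\mid\F_K]\ge c$ for all large $K$. L\'evy's zero-one law gives $\lambda\ne0$ almost surely. \qed

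\begin{thebibliography}{99}\small
\bibitem{AB} H. Avron, C. Boutsidis, Faster subset selection for matrices and applications, \emph{SIAM J. Matrix Anal. Appl.} 34 (2013).
\bibitem{BHX} M. Belkin, D. Hsu, J. Xu, Two models of double descent for weak features, \emph{SIAM J. Math. Data Sci.} 2 (2020).
\bibitem{CLZ} L. Chen, R. Lin, H. Zhang, Smallest singular value estimates for nonuniform Fourier matrices via periodic nonuniform sampling, arXiv:2608.21960.
\bibitem{CMN} R. Chhaibi, T. Madaule, J. Najnudel, On the maximum of the C$\beta$E field, \emph{Duke Math. J.} 167 (2018).
\bibitem{CMNN} R. Chhaibi, P.-L. M\'eliot, J. Najnudel, A. Nikeghbali, Fisher--Hartwig asymptotics and critical moments for the circular beta ensemble, arXiv:2611.02205.
\bibitem{CN} R. Chhaibi, J. Najnudel, On the circle, $GMC^\gamma=\varprojlim C\beta E_n$ for $\gamma=\sqrt{2/\beta}$, $(\gamma\le1)$, preprint (2019).
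\bibitem{CZ} C. K. Chui, L. Zhong, Polynomial interpolation and Marcinkiewicz--Zygmund inequalities on the unit circle, \emph{J. Math. Anal. Appl.} 233 (1999).
\bibitem{DWH} M. Derezi\'nski, M. Warmuth, D. Hsu, Unbiased estimators for random design regression, \emph{J. Mach. Learn. Res.} 23 (2022).
\bibitem{DRZ} J. Ding, R. Roy, O. Zeitouni, Convergence of the centered maximum of log-correlated Gaussian fields, \emph{Ann. Probab.} 45 (2017).
\bibitem{FB} Y. Fyodorov, J.-P. Bouchaud, Freezing and extreme-value statistics in a random energy model with logarithmically correlated potential, \emph{J. Phys. A} 41 (2008).
\bibitem{JM} T. Jiang, S. Matsumoto, Moments of traces of circular beta-ensembles, \emph{Ann. Probab.} 43 (2015).
\bibitem{KP} J.-P. Kahane, J. Peyri\`ere, Sur certaines martingales de Benoit Mandelbrot, \emph{Adv. Math.} 22 (1976).
\bibitem{Ki} R. Killip, Gaussian fluctuations for $\beta$ ensembles, \emph{Int. Math. Res. Not.} (2008).
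\bibitem{KN} R. Killip, I. Nenciu, Matrix models for circular ensembles, \emph{Int. Math. Res. Not.} (2004).
\bibitem{LN} G. Lambert, J. Najnudel, Subcritical multiplicative chaos and the characteristic polynomial of the C$\beta$E, preprint (2024).
\bibitem{MS} J. Marzo, K. Seip, The Kadets 1/4 theorem for polynomials, \emph{Math. Scand.} 104 (2009).
\bibitem{RR} J. Ram\'irez, B. Rider, Diffusion at the random matrix hard edge, \emph{Comm. Math. Phys.} 288 (2009).
\bibitem{SU} R. Shah, J. Urschel, On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices, arXiv:2604.15135.
\bibitem{Si} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1}, American Mathematical Society, 2005.
\bibitem{TW} G. Tucci, P. Whiting, Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices, arXiv:1202.3184.
\bibitem{XS} H. Xu, Y. Shen, Non-asymptotic analysis of expected reconstruction risk for trigonometric polynomial models, arXiv:2609.29286.
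\bibitem{XSZ} H. Xu, Y. Shen, Y. Zhao, Double descent for random Fourier series models, arXiv:2609.30338.
\bibitem{YT} A. Yu, A. Townsend, On the stability of unevenly spaced samples for interpolation and quadrature, arXiv:2202.04722.
\end{thebibliography}
\end{document}
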